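# Sign-Regressor Algorithms with Markov-Switched Log-Concave Regressors: The $\kappa^{-5/4}$ Aperture Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sign-regressor algorithm keeps one sign per coordinate of the regressor, so its behavior depends on the basis. We ask in which fixed basis the signs should be taken when the Markov chain that moves the parameter also switches the law of the regressor. The regressors are assumed independent given the chain. In each state they are centered and log-concave, with covariance of condition number at most $\kappa$. A filter is called robust if, for every such model, it is mean square bounded at all small stepsizes and all transition rates. In every dimension $r\ge3$, we prove that the basis vectors of a robust filter must be nearly parallel. The largest possible angle between them is of order $\kappa^{-5/4}$, with absolute constants in both directions. For a wider basis and any invertible gain, two Gaussian regimes make the mean norm of the iterates grow exponentially once the stepsize is small relative to the transition rate. Explicit narrow bases are robust, and we bound their tracking error. In fixed dimension, robustness costs a factor of order $\kappa^{5/4}$ in asymptotic covariance on white Gaussian input.

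**Key Words:** Sign-regressor algorithm, regime switching, transform-domain filtering, log-concave distribution, Lyapunov norm, mean square error.

## I. Introduction

This paper concerns the choice of coordinates in sign-regressor filtering. Suppose that $y_n=\varphi_n'\alpha_n+e_n$, where $\varphi_n\in\mathbb R^r$ is the regressor, $e_n$ is noise, and the parameter $\alpha_n$ is a Markov chain with transition matrix $I+\varepsilon Q$. Yin, Hashemi, and Wang [16] studied the recursion

$$\theta_{n+1}=\theta_n+\mu\,\mathrm{Sgn}(\varphi_n)(y_n-\varphi_n'\theta_n),\tag{1}$$

where Sgn acts on each coordinate. They treated the cases $\mu\asymp\varepsilon$, $\mu\gg\varepsilon$, and $\mu\ll\varepsilon$. They assumed that the regressors are independent of the chain, and they imposed a stability condition on the mean of $\mathrm{Sgn}(\varphi_n)\varphi_n'$.

For a single Gaussian law, the mean dynamics of (1) are stable; see Eweda [5]. Sethares et al. [13] showed that other persistently exciting inputs can cause divergence, and Sethares [12] considered general data nonlinearities. White Gaussian inputs with periodically varying power are analyzed in [6]. It is also known that random switching between stable linear systems can be unstable [2, 8]. For the least mean squares (LMS) algorithm this causes no difficulty, because its mean matrices are covariances and all of them decrease the Euclidean norm.

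The motivation in [16] is multiuser detection. There, an event that moves the optimal filter, such as the arrival of a user, also changes the law of the received vector. We therefore let the chain select the regressor law. We also use a freedom that (1) leaves untouched, and consider

$$\theta_{n+1}=\theta_n+\mu B\,\mathrm{Sgn}(T\varphi_n)(y_n-\varphi_n'\theta_n)\tag{2}$$

with fixed invertible $r\times r$ matrices $B$ and $T$. For $B=T'$, this is exactly (1) run on the regressor $T\varphi_n$, with estimate $(T')^{-1}\theta_n$. Our question is: *which bases keep the algorithm stable when neither the regimes nor the chain are known?*

Transform-domain filtering [10] suggests an orthogonal $T$. We find the opposite. For $r\ge3$ and conditionally independent, centered log-concave regressors of condition number at most $\kappa$, we prove the following.

* If two rows of $T$ span lines at an angle of at least $C\kappa^{-5/4}$, then no invertible gain gives a robust filter. Two Gaussian regimes are enough for divergence.
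* An explicit basis with largest angle at least $c\kappa^{-5/4}$ is robust with the gain $T^{-1}$. An explicit equiangular basis, narrower by a factor of order $\sqrt r$, is robust with $B=T'$. Both work for every ratio $\mu/\varepsilon$.
* On white Gaussian input, the smallest asymptotic covariance of a robust filter exceeds that of LMS in norm by a factor between $c\kappa^{5/4}$ and $C\sqrt r\,\kappa^{5/4}$.

Here $c$ and $C$ are absolute constants. A narrow basis works because the component of $\varphi_n$ along the common direction acts as a dither for the other components. Linearizing a sign by *external* dither is an old device; see [15] for a recent use. Algorithm (2) uses no randomization and only $r$ signs per step. We know of no earlier result on which bases are robust.

Section II sets up the model. Section III proves divergence for wide bases. Section IV proves mean square bounds for narrow bases and identifies the threshold. Section V computes the cost in covariance. Section VI gives an example and two settings in which the restriction does not apply.

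## II. Formulation

Let $y_n=\varphi_n'\alpha_n+e_n$, and let $\theta_0$ be deterministic. Fix $\kappa\ge1$. We use three conditions.

**(A1)** The process $\alpha_n$ is a Markov chain on a finite set $\{a_1,\dots,a_m\}\subset\mathbb R^r$ with transition matrix $I+\varepsilon Q$. Here $Q$ is an irreducible generator, and $\varepsilon>0$ is any number for which this matrix is stochastic.

**(A2)** Given the chain, the pairs $(\varphi_n,e_n)$ are independent, and the law of the $n$th pair depends only on $\alpha_n$. Write $E^i$ for expectation under the law attached to $a_i$. Second moments are finite, and $E^i[e\mid\varphi]=0$.

**(A3)** In each state, $\varphi$ has a log-concave density, mean zero, and covariance $R_i$ with $\lambda_{\max}(R_i)\le\kappa\lambda_{\min}(R_i)$.

Let $u_1',\dots,u_r'$ be the rows of $T$. The **aperture** $\operatorname{ap}(T)\in(0,\pi/2]$ is the largest angle between two of the lines $\mathbb Ru_j$.

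A pair $(B,T)$ of invertible matrices is **$\kappa$-robust** if the following holds. For every choice of $Q$, states, and laws satisfying (A1)–(A3), there is $\mu_0>0$ such that $\sup_nE|\theta_n|^2<\infty$ for all $\mu\in(0,\mu_0]$, all admissible $\varepsilon$, and all initial conditions.

Define

$$N_i(v)=E^i|v'\varphi|,\qquad \Gamma_i=E^i[\mathrm{Sgn}(T\varphi)\varphi'],\qquad G_i=B\Gamma_i .$$

When $\varphi$ has a density, the $j$th row of $\Gamma_i$ is $\nabla N_i(u_j)'$. For a centered Gaussian law, $N_i(v)=\sqrt{2/\pi}\,|v|_{R_i}$, where $|v|_R=(v'Rv)^{1/2}$. Let $E_n$ denote expectation given $\alpha_0,\dots,\alpha_n$ and the data before time $n$. Then

$$E_n\theta_{n+1}=\theta_n-\mu G_i(\theta_n-a_i)\quad\text{on }\{\alpha_n=a_i\}.\tag{3}$$

**Remark II.1** Compared with [16], (A2) allows unbounded signals and dependence on the chain. On the other hand, it requires conditional independence instead of mixing, so it does not cover overlapping windows of a tapped delay line. Condition (A3) includes Gaussian laws, their truncations to symmetric convex sets, and centered uniform laws on convex bodies. The powers of the regimes are unrestricted.

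## III. Divergence for Wide Bases

We first state the result of this section. Two lemmas then settle its three-dimensional core.

**Theorem III.1** There is an absolute constant $C_*$ with the following property. Let $r\ge3$, let $B$ and $T$ be invertible, and suppose that $\operatorname{ap}(T)\ge C_*\kappa^{-5/4}$. Then there are two centered Gaussian laws satisfying (A3), and a number $\iota>0$, for which the following holds. Consider any two-state model satisfying (A1) and (A2) with these regressor laws, uniform initial distribution, and

$$Q=\begin{pmatrix}-1&1\\1&-1\end{pmatrix}.$$

If $0<\varepsilon\le1/2$ and $0<\mu\le\iota\varepsilon$, then

$$\liminf_{n\to\infty}n^{-1}\log E|\theta_n|>0$$

for every $\theta_0$ outside an affine hyperplane.

### 3.1. Three Sign Directions

**Lemma III.2** Fix $d_0\in(0,1/4]$. Let $u_1,u_2,u_3$ be a basis of $\mathbb R^3$ with aperture $\vartheta$. There is an invertible $A$ with $\|A\|\|A^{-1}\|\le C(d_0)$ such that, after relabeling and multiplication by nonzero scalars, the vectors $Au_j$ are

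$$(1,d,0),\qquad(1,-d,0),\qquad(1,s_*,t_*).\tag{4}$$

Here $c(d_0)\vartheta\le d\le d_0$ for some $c(d_0)>0$, $|s_*|\le6d$, $0<|t_*|\le3d$, and

$$|s_*^2-d^2|\ge d|t_*|/2,\qquad t_*(s_*^2-d^2)<0.\tag{5}$$

**Proof.** Normalize the $u_j$. Each band $\{\nu\in S^2:|\nu'u_j|<1/4\}$ covers a quarter of the sphere, so some $\nu$ lies outside all three. Contract $\nu^\perp$ by the factor $q=d_0/4$, keeping $\nu$ fixed. Each line now makes an angle of at most $\arctan d_0$ with $\mathbb R\nu$. The new aperture $\vartheta_1$ satisfies $\sin\vartheta_1\ge q^2\sin\vartheta$. Hence $d=\tan(\vartheta_1/2)$ lies in $[q^2\vartheta/\pi,\,d_0]$.

Rotate so that the widest pair of lines is spanned by $(1,\pm d,0)$. After reflections, the third line is spanned by a unit vector $(a,b,h)$ with $a,b\ge0$ and $h>0$. Its cross product with $(1,-d,0)$ is $(hd,h,-ad-b)$ and has length at most $\sqrt{1+d^2}\sin\vartheta_1\le2d$. Thus $b^2+h^2\le4d^2\le1/4$. The third line is therefore spanned by $(1,s_*,t_*)$ with $0\le s_*\le3d$ and $0<t_*\le3d$.

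If $|s_*-d|<t_*/2$, apply the shear that adds the third coordinate to the second. It fixes the first two vectors. In either case we now have $0\le s_*\le6d$ and $|s_*-d|\ge t_*/2$, which gives the first part of (5). Reflecting the third coordinate if necessary gives the second part. $\square$

**Lemma III.3** Let $u_1,u_2,u_3$ be a basis of $\mathbb R^3$ with aperture $\vartheta$. There are positive definite matrices $R_1,R_2$ with condition numbers at most $C\vartheta^{-4/5}$, where $C$ is absolute, such that $N=|\cdot|_{R_1}+|\cdot|_{R_2}$ satisfies

$$\det\big[\nabla N(u_j)'u_k\big]_{j,k\le3}<0.\tag{6}$$

**Proof.** The sign in (6) is unchanged by permuting the $u_j$ or multiplying them by nonzero scalars. If $R_1,R_2$ work for the vectors $Au_j$, then $A'R_1A,A'R_2A$ work for the $u_j$. By Lemma III.2, it suffices to treat (4) for a small absolute $d_0$, with condition numbers $O(d^{-4/5})$.

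Put $L=(32/d)^{1/5}$. In coordinates $(v_0,s,t)$, define $N=n_1+n_2$ by

$$n_1^2=v_0^2+L^4s^2+t^2,\qquad n_2^2=(v_0+Lt)^2+L^{-2}(v_0^2+s^2).$$

The first form has condition number $L^4$. The $(v_0,t)$ block of the second has determinant $1$ and trace at most $3L^2$. So the second form has condition number at most $9L^4$. Both are $O(d^{-4/5})$.

On the plane $v_0=1$, regard $X=\partial_{v_0}N$ and $Y=\partial_tN$ as functions of $z=s^2$ and $t$:

$$X=\frac1{n_1}+\frac{1+Lt+L^{-2}}{n_2},\qquad Y=\frac t{n_1}+\frac{L(1+Lt)}{n_2}.$$

All the following estimates hold as $L\to\infty$, uniformly on the rectangle $0\le z\le36d^2$, $|t|\le3d$. On this rectangle $n_1,n_2\to1$, $X\to2$, and $Y/L\to1$. Differentiation gives

$$\begin{aligned}
X_t&=-\frac t{n_1^3}+\frac{z-Lt}{Ln_2^3}=O(L^{-5}),\\
Y_t&=\frac{1+L^4z}{n_1^3}+\frac{1+z}{n_2^3}=2+o(1),\\
X_z&=-\frac{L^4}{2n_1^3}-\frac{1+Lt+L^{-2}}{2L^2n_2^3}=-L^4\big(\tfrac12+o(1)\big),\\
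Y_z&=-\frac{L^4t}{2n_1^3}-\frac{1+Lt}{2Ln_2^3}=O(L^{-1}).
\end{aligned}$$

The ratio $\Psi=Y/X$ therefore satisfies $\Psi_t=1+o(1)$ and $\Psi_z=L^5(\frac18+o(1))$. Consequently,

$$D:=\Psi(s_*^2,t_*)-\Psi(d^2,0)=(1+o(1))\,t_*+\big(\tfrac18+o(1)\big)L^5(s_*^2-d^2).$$

By (5) and $L^5d=32$, the last term has sign opposite to $t_*$ and modulus at least $(2+o(1))|t_*|$. So $t_*D<0$ once $d_0$ is a sufficiently small absolute constant.

By symmetry in $s$, the gradients at the vectors (4) have the form

$$(X_1,Z,Y_1),\qquad(X_1,-Z,Y_1),\qquad(X_3,Z_3,Y_3),$$

with $Z,X_1,X_3>0$. Their determinant is $-2ZX_1X_3D$. The determinant of the vectors (4) is $-2dt_*$. The determinant in (6) is the product $4dZX_1X_3\,t_*D$, which is negative. $\square$

### 3.2. Return to the Algorithm

**Completion of the Proof of Theorem III.1.** Choose three rows of $T$ that include a pair realizing the aperture, and let $U$ be their span. Apply Lemma III.3 in $U$. Extend each $R_i$ to $U^\perp$ as one of its own eigenvalues times the identity. For $C_*=C^{5/4}$, both condition numbers are at most $\kappa$.

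For the corresponding Gaussian laws, $\Gamma_1+\Gamma_2$ has rows $\sqrt{2/\pi}\,\nabla N(u_j)'$. The three chosen gradients lie in $U$. For every other $j$, the $U^\perp$ component of $\nabla N(u_j)$ is a positive multiple of that of $u_j$. In coordinates adapted to $U\oplus U^\perp$, the matrices $\Gamma_1+\Gamma_2$ and $T$ are thus block triangular, and their second diagonal blocks differ by positive row factors. By (6),

$$\det(\Gamma_1+\Gamma_2)\det T<0.$$

If $\det(BT)>0$, keep these laws. If $\det(BT)<0$, take instead $R_1=R_2=I$, for which $\det\Gamma_i$ has the sign of $\det T$. In both cases, with $G_\pm=(G_1\pm G_2)/2$, we have $\det G_+<0$.

Let $\chi_n=1$ in state $a_1$ and $\chi_n=-1$ in state $a_2$. Put $m_n=(E\theta_n,E\chi_n\theta_n)$, so that $m_0=(\theta_0,0)$. Under the conditioning in $E_n$, the variable $\chi_{n+1}$ is independent of $(\varphi_n,e_n)$ and has mean $(1-2\varepsilon)\chi_n$. The chain is stationary, so (3) gives $m_{n+1}=\mathcal Am_n+b$ with a constant vector $b$ and

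$$\mathcal A=\begin{pmatrix}I-\mu G_+&-\mu G_-\\-(1-2\varepsilon)\mu G_-&(1-2\varepsilon)(I-\mu G_+)\end{pmatrix}.$$

Dividing the two block rows of $I-\mathcal A$ by $\mu$ and $2\varepsilon$ shows that

$$\det(I-\mathcal A)=(2\mu\varepsilon)^r\big(\det G_++O(\mu/\varepsilon)\big).$$

This is negative for small $\mu/\varepsilon$. Then $\mathcal A$ has a real eigenvalue $\lambda>1$, with a real left eigenvector $\ell=(\ell_+,\ell_-)$. If $\mu\|G_+\|\le2\varepsilon$, the lower right block of $\mathcal A$ has norm at most one, which forces $\ell_+\ne0$. With $k=\ell'b/(\lambda-1)$, we obtain

$$\ell'm_n+k=\lambda^n(\ell_+'\theta_0+k).$$

Since $|m_n|\le\sqrt2\,E|\theta_n|$, the theorem follows. $\square$

## IV. Mean Square Estimates for Narrow Bases

Suppose that $u_j=u+w_j$, where $|u|=1$ and $w_j\perp u$. Let $\Pi=I-uu'$. Write the $j$th column of $T^{-1}$ as $p_ju+z_j$ with $z_j\perp u$. The identity $T^{-1}T=I$ reads

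$$\sum_jp_j=1,\qquad\sum_jp_jw_j=0,\qquad\sum_jz_j=0,\qquad\sum_jz_jw_j'=\Pi.\tag{7}$$

We say that $T$ has **width at most $\rho$ about $u$** if, for all $j$ and all $v\in\mathbb R^r$,

$$p_j\ge0,\qquad|w_j|\le\rho,\qquad\sum_k|z_k'v|\,|w_k|^2\le\rho|v|.\tag{8}$$

**Theorem IV.1** There is an absolute constant $c_0\in(0,1)$ with the following property. Let $r\ge3$ and assume (A1)–(A3). Suppose that $T$ has width at most $c_0\kappa^{-5/4}$ about $u$. Let $B$ be a positive multiple of $(\Lambda uu'+\Pi)T^{-1}$ with $\Lambda\ge1$. Then there are $\mu_0,K>0$, independent of $\varepsilon$ and of the initial conditions, such that

$$\limsup_{n\to\infty}E|\theta_n-\alpha_n|^2\le K\min\{1,\ \mu+\varepsilon/\mu\}\qquad(0<\mu\le\mu_0).\tag{9}$$

In particular, $(B,T)$ is $\kappa$-robust.

Call a norm $V$ a *Lyapunov norm* for $G$ if $\xi'Gx>0$ for every $x\ne0$ and every subgradient $\xi\in\partial V(x)$. We construct one norm that serves all laws in (A3). The first step is a local expansion of $N$.

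**Lemma IV.2** There is an absolute constant $C_0\ge1$ with the following property. Let $r\ge3$, let $\varphi$ be centered and log-concave with covariance $R\succ0$, and put $N(v)=E|v'\varphi|$. Then $N$ is $C^2$ away from the origin. For $u\ne0$ and $x\in\mathbb R^r$, set

$$\sigma=|u|_R,\qquad H=\nabla^2N(u),\qquad s=\min_t|x+tu|_R .$$

Then:

(a) $\sigma/C_0\le N(u)\le\sigma$ and $|\nabla N(u)'x|\le|x|_R$.

(b) $Hu=0$ and $x'Hx\ge s^2/(C_0\sigma)$.

(c) If $|w|_R\le\sigma/2$, then $\big|[\nabla N(u+w)-\nabla N(u)-Hw]'x\big|\le C_0|w|_R^2|x|_R/\sigma^2$.

**Proof.** By a linear change of variables and homogeneity, assume $R=I$ and $\sigma=1$. We use two published facts about the density $f$.

* There are positive constants $c_r,C_r$, depending only on $r$, such that $f(x)\le C_re^{-c_r|x|}$ everywhere and $f(x)\ge c_r$ for $|x|\le1/9$. See [9, Section 5] and [7, Theorem 5 of the arXiv version].
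* The function $x\mapsto\big(\int_0^\infty t^rf(tx)\,dt\big)^{-1/(r+1)}$ is convex and positively homogeneous. This is Ball's theorem [1]; see [3, Section 2.5] for densities that are not even.

Together they show that $g(\omega)=\int_0^\infty t^rf(t\omega)\,dt$ is bounded above, bounded away from zero, and Lipschitz on the unit sphere $S$, with constants depending only on $r$.

In polar coordinates, $N(v)=\int_S|v'\omega|g(\omega)\,d\omega$, so $\nabla N(v)=\int_S\mathrm{sgn}(v'\omega)\,\omega g(\omega)\,d\omega$. When $v$ is perturbed, the sign changes only on two thin lunes along $v^\perp$. Continuity of $g$ then gives the usual formula

$$\nabla^2N(v)=\frac2{|v|}\int_{S\cap v^\perp}\omega\omega'g(\omega)\,d\omega .$$

The lower bound on $g$ and the Cauchy–Schwarz inequality yield (a) and (b). A unit vector $v$ can be carried to another unit vector $\tilde v$ by a rotation $O$ with $\|O-I\|=|v-\tilde v|$. Since $g$ is Lipschitz, it follows that $\nabla^2N$ is Lipschitz on $\{|v-u|\le1/2\}$. Taylor's formula gives (c).

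So far the constants depend on $r$. However, each inequality involves only the restriction of $N$ to a three-dimensional subspace containing $u,w,x$. This restriction is the function $N$ of the corresponding marginal. That marginal is centered, has identity covariance, and is log-concave by Prékopa's theorem. Hence the constants for $r=3$ work in all dimensions. $\square$

**Lemma IV.3** There is an absolute $c_0\in(0,1)$ for which the following holds. Let $T,u,\Lambda,B$ be as in Theorem IV.1. Write $x=x_0u+\bar x$ with $\bar x\perp u$, and put

$$\gamma=(128C_0^5\kappa)^{-1/4},\qquad\tau=1-\frac1{2\Lambda}.$$

Then

$$V(x)=\max\Big\{|\bar x|,\ \tau|\bar x|+\frac\gamma\Lambda|x_0|\Big\}$$

is a Lyapunov norm for $G=BE[\mathrm{Sgn}(T\varphi)\varphi']$, for every law allowed by (A3).

**Proof.** Positive factors in $G$ do not matter. We may therefore assume $B=(\Lambda uu'+\Pi)T^{-1}$ and $I\preceq R\preceq\kappa I$. In the notation of Lemma IV.2, $\sigma\ge1$ and $s\ge|\bar x|$. Put $\rho=c_0\kappa^{-5/4}$, and choose the absolute constant $c_0$ so that

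$$\eta:=2C_0^2\kappa\rho\le\frac{\gamma}{32C_0^2}.\tag{10}$$

In particular, $|w_j|_R\le\sqrt\kappa\rho\le\sigma/2$.

*Step 1: expansion of $Gx$.* Define

$$\beta=\nabla N(u)'\bar x/N(u),\qquad\zeta=x_0+\beta .$$

Since $\nabla N(u)'u=N(u)$, we have $\nabla N(u)'x=N(u)\zeta$. Choose $t$ with $|\bar x+tu|_R=s$. Then $|t|\le s$, and (a) gives $|\beta+t|\le C_0s/\sigma$. Applying (a) to $\bar x$ as well, we obtain

$$|\beta|\le2C_0s,\qquad\sigma|\beta|\le C_0\sqrt\kappa\,|\bar x|.\tag{11}$$

Moreover,

$$|x|_R\le s+\sigma|x_0-t|\le s+\sigma|\zeta|+C_0s\le2C_0\sigma(|\zeta|+s).$$

By (c),

$$\nabla N(u_j)'x=N(u)\zeta+w_j'H\bar x+\epsilon_j,\qquad|\epsilon_j|\le2C_0^2\kappa|w_j|^2\,\frac{|\zeta|+s}\sigma .$$

Multiply by $p_ju+z_j$, sum over $j$, and use (7) and (8). Since $H\bar x\perp u$, this gives $Gx=\Lambda g_0u+\bar g$, where $\bar g\perp u$ and

$$|g_0-N(u)\zeta|\le\eta\,\frac{|\zeta|+s}\sigma,\qquad|\bar g-H\bar x|\le\eta\,\frac{|\zeta|+s}\sigma.\tag{12}$$

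Every subgradient of $V$ is a convex combination of subgradients of the branches attaining the maximum. It suffices to treat each branch. Scale $x\ne0$ so that $|\bar x|\in\{0,1\}$. Then $s=0$ or $s\ge1$, so $s\le s^2$.

*Step 2: the first branch.* It attains the maximum only if $|\bar x|=1$ and $|x_0|\le1/(2\gamma)$, and its gradient is then $\bar x$. By (11), $|\zeta|+s\le4C_0s^2/\gamma$. Hence (b), (10), and (12) give

$$\sigma\,\bar x'Gx\ge\frac{s^2}{C_0}-\frac{s^2}{8C_0}>0.$$

*Step 3: the second branch.* It attains the maximum only if $|x_0|\ge|\bar x|/(2\gamma)$. By symmetry, assume $x_0>0$. Its subgradients are $\xi=\tau v+\gamma u/\Lambda$, where $v\perp u$, $|v|\le1$, and $v=\bar x$ if $\bar x\ne0$. Since $1/2\le\tau\le1$ and $\gamma\le1$, (b) and (12) give

$$\sigma\,\xi'Gx\ge\frac{s^2}{2C_0}+\gamma\sigma N(u)\zeta-2\eta(|\zeta|+s).\tag{13}$$

If $\zeta\ge0$, the right side is at least

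$$\Big(\frac1{2C_0}-2\eta\Big)s^2+\Big(\frac\gamma{C_0}-2\eta\Big)\zeta .$$

This is positive, because $s$ and $\zeta$ cannot both vanish.

If $\zeta<0$, then $|\bar x|=1$, $|\beta|>x_0\ge1/(2\gamma)$, and $|\zeta|\le|\beta|$. Using both parts of (11),

$$\gamma\sigma N(u)|\zeta|\le\gamma\sigma^2|\beta|\le\frac{\gamma C_0^2\kappa}{|\beta|}\le8\gamma^4C_0^2\kappa\beta^2\le32C_0^4\gamma^4\kappa s^2=\frac{s^2}{4C_0}.$$

Also $2\eta(|\zeta|+s)\le6C_0\eta s^2\le3s^2/(16C_0)$. The right side of (13) is therefore at least $s^2/(16C_0)>0$. $\square$

The next lemma passes from a Lyapunov norm to the recursion. The smoothing by a Moreau envelope follows Chen et al. [4].

**Lemma IV.4** Assume (A1) and (A2). If $G_1,\dots,G_m$ have a common Lyapunov norm $V$, then (9) holds, with $\mu_0$ and $K$ independent of $\varepsilon$ and of the initial conditions.

**Proof.** Below, $K$ is a generic constant independent of $\mu$ and $\varepsilon$. The graph of $\partial V$ over the unit sphere is compact. So there is $\lambda>0$ such that

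$$\xi'G_ip\ge\lambda|p|^2,\qquad|\xi|\le K|p|\qquad\text{for all }i,\ p,\text{ and }\xi\in\partial(V^2/2)(p).$$

For $h>0$, let

$$W(x)=\min_p\Big\{\tfrac12V(p)^2+\tfrac1{2h}|x-p|^2\Big\}.$$

This function is positive definite, is homogeneous of degree two, and has a Lipschitz gradient. If $p$ is the minimizer and $\xi=\nabla W(x)$, then $x=p+h\xi$ and $\xi\in\partial(V^2/2)(p)$. Thus $\xi'G_ix\ge(\lambda-Kh)|p|^2$. Fixing a small $h$, we obtain $\nabla W(x)'G_ix\ge\lambda_1|x|^2$ for some $\lambda_1>0$.

Let $x_n=\theta_n-\alpha_n$. On $\{\alpha_n=a_i\}$,

$$E_n(x_{n+1}-x_n)=-\mu G_ix_n+O(\varepsilon),\qquad E_n|x_{n+1}-x_n|^2\le K\mu^2(1+|x_n|^2)+K\varepsilon .$$

Expand $W$ to first order with quadratic remainder. Bound the term $K\varepsilon|x_n|$ by $\lambda_1\mu|x_n|^2/4+K\varepsilon^2/\mu$. For small $\mu$ and some $\lambda_2>0$, this gives

$$E_nW(x_{n+1})\le(1-\lambda_2\mu)W(x_n)+K(\mu^2+\varepsilon+\varepsilon^2/\mu).$$

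Iteration proves $\limsup_nE|x_n|^2\le K(\mu+\varepsilon/\mu)$ when $\varepsilon\le\mu$.

For arbitrary $\varepsilon$, the increment of $\theta_n$ has conditional mean $-\mu G_i\theta_n+O(\mu)$ and conditional second moment at most $K\mu^2(1+|\theta_n|^2)$. The same expansion gives

$$E_nW(\theta_{n+1})\le(1-\lambda_2\mu)W(\theta_n)+K\mu .$$

Hence $\limsup_nE|\theta_n|^2\le K$. The two bounds together give (9). $\square$

**Completion of the Proof of Theorem IV.1.** Combine Lemmas IV.3 and IV.4. Each $E|\theta_n|^2$ is finite, so (9) implies robustness. $\square$

**Corollary IV.5** Let $r\ge3$ and $\kappa\ge1$.

(i) The apertures of robust filters satisfy

$$\frac{c_0}4\,\kappa^{-5/4}\ \le\ \sup\{\operatorname{ap}(T):(B,T)\text{ is }\kappa\text{-robust}\}\ \le\ C_*\kappa^{-5/4}.$$

(ii) Let $\bar\varphi$ be the average of the coordinates $\varphi^1,\dots,\varphi^r$, and define $T_\delta$ by

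$$(T_\delta\varphi)^j=\sqrt r\,\bar\varphi+\delta(\varphi^j-\bar\varphi).$$

If $0<\delta\le c_0r^{-1/2}\kappa^{-5/4}$, then $(T_\delta',T_\delta)$ is $\kappa$-robust. Thus the original algorithm (1) is robust when run on $T_\delta\varphi_n$.

**Proof.** The upper bound in (i) is Theorem III.1. For the lower bound, let $\mathbf e_j$ be the standard basis. Take $u=u_1=\mathbf e_1$ and $u_j=\mathbf e_1+\delta_j\mathbf e_j$ for $j\ge2$, with $\delta_j>0$. Then $w_1=0$ and $p_1=1$, while $p_j=0$ and $z_j=\mathbf e_j/\delta_j$ for $j\ge2$. So the width is at most $(\sum_j\delta_j^2)^{1/2}$. With $\rho=c_0\kappa^{-5/4}$, choose $\delta_2=\rho/2$ and the other $\delta_j$ small. Theorem IV.1 applies with $B=T^{-1}$, and $\operatorname{ap}(T)\ge\arctan(\rho/2)\ge\rho/4$.

For (ii), take $u=r^{-1/2}(1,\dots,1)'$, so that $T_\delta=\sqrt r\,uu'+\delta\Pi$. Here $w_j=\delta\Pi\mathbf e_j$, $p_j=1/r$, and $z_j=\Pi\mathbf e_j/\delta$. The width is therefore at most $\delta\sqrt r$. Finally, $T_\delta'=\delta^2(\Lambda uu'+\Pi)T_\delta^{-1}$ with $\Lambda=r/\delta^2\ge1$. $\square$

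**Remark IV.6** The bound (9) contains $\varepsilon/\mu$, whereas [16, Theorem IV.1] states the order $\mu+\varepsilon+\varepsilon^2/\mu$. The smaller order cannot hold here when $m\ge2$. Indeed, take $\varepsilon=\mu$ and a small fixed $t>0$. Over $\lfloor t/\mu\rfloor$ steps, the estimate moves by $O(t)$ in $L^2$, while the chain moves by order $\sqrt t$. So the error cannot tend to zero with $\mu$. No result of [16] is used in our proofs.

## V. Asymptotic Covariance

Nearly parallel directions usually produce equal signs, so some information is lost. We measure the loss in the simplest setting. Let the parameter $\alpha$ be constant, let the $\varphi_n$ be i.i.d. standard Gaussian, and let the noise be i.i.d., centered, of unit variance, and independent of the regressors. Put

$$S(T)=G^{-1}\Sigma(G^{-1})',\qquad\Sigma=B\,E[\mathrm{Sgn}(T\varphi)\mathrm{Sgn}(T\varphi)']\,B'.$$

This matrix does not depend on $B$. By the law of large numbers and the central limit theorem, it is the covariance of the limit law of $\sqrt n(\hat\theta_n-\alpha)$, where $\hat\theta_n$ solves

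$$\sum_{k<n}\mathrm{Sgn}(T\varphi_k)(y_k-\varphi_k'\theta)=0 .$$

It is also the standard efficiency benchmark for averaged stochastic approximation [11]. The corresponding matrix for LMS is $I$.

**Theorem V.1** There are absolute constants $c,C>0$ such that, for all $r\ge3$ and $\kappa\ge1$,

$$c\,\kappa^{5/4}\le\inf\{\|S(T)\|:(B,T)\text{ is }\kappa\text{-robust}\}\le C\sqrt r\,\kappa^{5/4}.$$

**Proof.** Multiplying rows of $T$ by nonzero scalars does not change $S(T)$, so take unit rows. Then $G=\sqrt{2/\pi}\,BT$. The arcsine law [14] states that

$$E[\mathrm{sgn}(u_j'\varphi)\,\mathrm{sgn}(u_k'\varphi)]=\frac2\pi\arcsin(u_j'u_k).$$

Thus $S(T)=T^{-1}\arcsin[TT'](T^{-1})'$, with the arcsine taken entrywise.

Choose signs so that $u_1'u_2=\cos\vartheta$ with $0<\vartheta\le\operatorname{ap}(T)$. For $v=u_1-u_2=T'(\mathbf e_1-\mathbf e_2)$,

$$\frac{v'S(T)v}{|v|^2}=\frac{\vartheta}{1-\cos\vartheta}\ge\frac2\vartheta .$$

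Corollary IV.5(i) now gives the lower bound.

For $T_\delta$ with $\delta\le1$, all pairs of rows make the same angle $\vartheta\le\pi/2$. Also $1-\cos\vartheta\ge\delta^2/2$, so $\vartheta\ge\delta$. On $u^\perp$, the matrix $S(T_\delta)$ acts as the scalar $\vartheta/(1-\cos\vartheta)\le3/\delta$. Its remaining eigenvalue is

$$\frac{\pi/2+(r-1)\arcsin(\cos\vartheta)}{1+(r-1)\cos\vartheta}\le\frac\pi2 .$$

Take $\delta=c_0r^{-1/2}\kappa^{-5/4}$ and apply Corollary IV.5(ii). $\square$

## VI. An Example and Further Remarks

### 6.1. The Standard Basis

For $B=T=I$ and $r=3$, the instability can be checked by hand. Let $\mathbf 1=(1,1,1)'$ and $M=3I-\mathbf 1\mathbf 1'$. Let $a=(3,-1,-1)'$, a pattern borrowed from the periodic divergent inputs known for signed algorithms (cf. [13]). Take Gaussian regimes with covariances $M+hI$ and $aa'+hI$, where $h>0$.

Each $G_i$ is a positive diagonal matrix times a positive definite matrix, so each regime alone has stable mean dynamics. As $h\to0$,

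$$\sqrt{\pi/2}\,(G_1+G_2)\to M/\sqrt2+\mathrm{Sgn}(a)a'.$$

The matrix $M$ is singular with adjugate $3\cdot\mathbf 1\mathbf 1'$. The limit therefore has determinant

$$\tfrac32(\mathbf 1'a)(\mathbf 1'\mathrm{Sgn}(a))=-\tfrac32 .$$

For small $h$, the argument of Section 3.2 shows that (1) diverges under switching between these two regimes when $\mu/\varepsilon$ is small.

### 6.2. Further Remarks

The obstruction in Theorem III.1 needs three dimensions, and it needs the regimes to be chosen after the basis.

**Proposition VI.1** Assume (A1) and (A2), and take $B=T'$.

(i) If $r=2$ and (A3) holds, then (9) holds for every invertible $T$.

(ii) If $m=2$ and both regressor laws have densities, not necessarily log-concave, then in any dimension (9) holds for some $T$ depending only on those two laws.

**Proof.** In the coordinates $(T')^{-1}\theta$, the mean matrices are $\tilde G_i=[\nabla N_i(u_j)'u_k]_{j,k}$. By Lemma IV.4, it suffices to find a common Lyapunov norm for them.

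(i) The density is positive near the origin, so $(u_1'\varphi)(u_2'\varphi)$ takes both signs with positive probability. Hence $|(\tilde G_i)_{jk}|<(\tilde G_i)_{kk}$ for $j\ne k$. This strict column dominance makes the $\ell^1$ norm a Lyapunov norm.

(ii) We adapt the deflation argument that diagonalizes two quadratic forms simultaneously. Start with $U_1=\mathbb R^r$, and let $u_j$ maximize $N_1/N_2$ on $U_j\setminus\{0\}$. The restrictions of $\nabla N_1(u_j)$ and $\nabla N_2(u_j)$ to $U_j$ are proportional, and both are positive at $u_j$. Let $U_{j+1}$ be their common kernel in $U_j$. The resulting $u_j$ form a basis in which both $\tilde G_i$ are lower triangular with positive diagonal. For small $q>0$, the norm $\sum_jq^j|x^j|$ is a common Lyapunov norm. $\square$

Two questions are left open. Theorem V.1 gives the exact order in $\kappa$, but its bounds differ by a factor of order $\sqrt r$. Also, the regimes in Lemma III.3 are general Gaussian vectors, so the threshold may be different when all covariances are required to be Toeplitz.
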